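# Differentially Private Algorithms for the Nonsmooth Stochastic Saddle Point Problem with Linear Gradient Complexity in Moderate Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that nonsmooth convex-concave stochastic saddle point problems can be solved under $(\epsilon,\delta)$-differential privacy, at the nearly optimal strong gap rate $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big)$, using
$$O(n)+\tilde O\big(\min\{d\sqrt n,\ n\epsilon\sqrt d\}\big)$$
gradient evaluations. Here $n$ is the sample size and $d$ the dimension. The accuracy matches that of Bassily, Guzmán and Menart (2023), logarithms included, whose algorithm uses $O(\min\{n^2\epsilon^{1.5}/\sqrt d,\ n^{3/2}\})$ evaluations. For constant $\epsilon$, the new bound is polynomially smaller whenever $d\le n^{1-\Omega(1)}$. For every $\epsilon$, it is nearly linear when $d\le\sqrt n$. If $d$ is below $\epsilon\sqrt n$ by a polylogarithmic factor, we obtain strong gap $O(1/\sqrt n)$ in one pass with at most $n$ evaluations, and both quantities are optimal up to constants. The results rest on a stochastic cutting plane method that takes its cuts in pairs from a shared minibatch.

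## 1 Introduction

In a stochastic saddle point problem (SSP), we receive a sample $S$ of $n$ independent points from an unknown distribution $\mathcal D$ and wish to solve
$$\min_{w\in\mathcal W}\max_{\theta\in\Theta}\ \big\{F_{\mathcal D}(w,\theta):=\mathbb E_{x\sim\mathcal D}[f(w,\theta;x)]\big\},$$
where $f$ is convex in $w$ and concave in $\theta$. Such problems arise in robust and fair learning, where the data often describe individuals and differential privacy (DP) is required. The standard measure of accuracy for an algorithm $\mathcal A$ is the *strong gap*
$$\mathrm{Gap}(\mathcal A)=\mathbb E_{\mathcal A,S}\Big[\max_{\theta\in\Theta}F_{\mathcal D}(\mathcal A_w(S),\theta)-\min_{w\in\mathcal W}F_{\mathcal D}(w,\mathcal A_\theta(S))\Big].$$

For $L$-Lipschitz losses on a domain of diameter $B$, Bassily, Guzmán and Menart [BGM23] gave an $(\epsilon,\delta)$-DP algorithm with
$$\mathrm{Gap}(\mathcal A)=O\Big(\frac{BL\log^{3/2}n}{\sqrt n}+\frac{BL\log^2 n\,\sqrt{d\log(1/\delta)}}{n\epsilon}\Big).\tag{1}$$
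This is optimal up to logarithmic factors [BST14, BFTT19]. In particular, privacy costs almost nothing in accuracy when $\epsilon$ is constant and $d\le n$. Without smoothness, however, their algorithm uses about $n^{3/2}$ gradients throughout this regime, while $n$ gradients suffice without privacy [NJLS09]. We reduce this overhead, and remove it up to logarithms for $d\le\sqrt n$.

### 1.1 Contributions

Our main result (Corollary 1) attains (1) for nonsmooth losses with $O(n)+\tilde O(\min\{d\sqrt n,\ n\epsilon\sqrt d\})$ gradient evaluations. It needs no assumptions beyond those of [BGM23]. More generally, for every $\alpha$ down to the optimal rate, strong gap $\tilde O(BL\alpha)$ costs $\tilde O(\alpha^{-2}+d/\alpha)$ evaluations (Theorem 3).

In lower dimension we improve the accuracy as well. One pass with at most $n$ evaluations gives strong gap $O(BL/\sqrt n)+\tilde O(BLd/(n\epsilon))$, with no logarithm in the first term (Theorem 2). The table shows the bounds for constant $\epsilon$, $d\le n$ and $B=L=1$.

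| Algorithm | Strong gap | Gradient evaluations |
|---|---|---|
| [BGM23] | (1) | $\tilde O(n^{3/2})$ |
| Corollary 1 | (1) | $O(n)+\tilde O(d\sqrt n)$ |
| Theorem 2, for $d\le\sqrt n/\mathrm{polylog}(n/\delta)$ | $O(1/\sqrt n)$ | at most $n$ |

Both results come from one solver (Theorem 1). With gradient noise of magnitude $N$, the standard bound for $T$ steps of stochastic gradient descent ascent (SGDA) is $O(B(L+N)/\sqrt T)$. For privatized minibatch gradients, our solver achieves $O(BN/\sqrt T)$ with $T=\tilde O(d)$. It therefore needs only $\tilde O(d)$ private releases, whatever the target accuracy.

We do not improve the dependence on $n$ and $d$ when $d\ge n$. Section 5 discusses this and other limitations.

### 1.2 Related Work

Optimal private rates for SSPs were first obtained for the weak gap [BG21, YHL+22, ZTOH22], and then for the strong gap in [BGM23]. That work adapts the recursive regularization of [AZ18], and reaches nearly linear gradient complexity for smooth losses. It was extended to other norms and to variational inequalities in [BGM24]. We know of no published nearly linear bound for nonsmooth private SSPs in the range of dimensions treated here. The outer loop of our Section 4.2 is the recursive regularization of [BGM23], and our improvement lies in the subroutine.

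More is known for nonsmooth private *minimization*. Following the subquadratic algorithms of [AFKT21, KLL21], Carmon et al. [CJJ+23] obtained $\tilde O(n+(nd)^{2/3}/\epsilon)$ evaluations for $d\le n\epsilon^2$, using acceleration for convex minimization. For constant $\epsilon$ this is nearly linear in the same range $d\le\sqrt n$ that we obtain for SSPs, and it is smaller than our bound beyond that range.

Menart and Nikolov [MN25] tuned private SGD to use $\tilde O(\sqrt d/\alpha^2)$ evaluations, and observed that $\epsilon$ need not affect the cost once the accuracy $\alpha$ is fixed. We choose our batch sizes on the same principle. The corresponding tuning of SGDA would cost $\tilde O(n\sqrt d)$ at $\alpha=n^{-1/2}$, which exceeds our bound by a factor of about $\min\{\sqrt d,\sqrt{n/d}\}$. For $d\gtrsim\alpha^{-2}$, they also proved a lower bound of $\tilde\Omega(\min\{\sqrt d/\alpha^2,d\})$ for methods that see only privatized minibatches.

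Our solver draws on several earlier ideas:

- It queries the mean of a log-concave density, as in center of gravity methods [BV04] and continuous exponential weights [HEK18].
- Its second query point is an extragradient step [Kor76].
- Its output is formed from an accuracy certificate in the sense of [NOR10].
- Marsden et al. [MOSZ25], building on [SZ23], observed that a cutting plane method needs gradients that are accurate only in the direction of the solution. This is why Gaussian noise is cheap for us.

The bound of [MOSZ25] for general noise, such as minibatch sampling error, loses a factor $d$. Paired cuts avoid this loss.

## 2 Preliminaries

Let $\mathcal Z=\mathcal W\times\Theta\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $B$. We write $z=[z_w,z_\theta]$. We assume that $\mathcal Z$ has nonempty interior, since passing to its affine hull only lowers $d$. Each $f(\cdot\,;x)$ is convex-concave and $L$-Lipschitz. A subscript $P$ denotes expectation over $x\sim P$, and a subscript $S$ denotes the average over a dataset $S$.

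Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/e]$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides powers of $\log(n/\delta)$.

**Saddle operator.** A gradient evaluation returns a measurable selection $g(z;x)\in\partial_wf(z;x)\times\partial_\theta(-f)(z;x)$. We assume $\|g\|\le L$, enlarging $L$ by a factor $\sqrt2$ if needed.

**Gap functions.** For $z,u\in\mathcal Z$, define
$$\Delta(z,u;x)=f(z_w,u_\theta;x)-f(u_w,z_\theta;x),\qquad \Phi(z,u;x)=\langle g(z;x),z-u\rangle-\Delta(z,u;x).$$
The function $\Delta$ is convex in $z$, is $2L$-Lipschitz in each argument, and vanishes when $z=u$. The slack $\Phi$ is $3L$-Lipschitz in $u$, and convexity-concavity gives
$$0\le\Phi(z,u;x)\le3L\|z-u\|.\tag{2}$$
The gap function $\widehat{\mathrm{Gap}}_P(z)=\max_u\Delta_P(z,u)$ is $2L$-Lipschitz. The strong gap is the expectation of $\widehat{\mathrm{Gap}}_{\mathcal D}$ at the output.

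If $F_P$ is $\lambda$-strongly convex and $\lambda$-strongly concave ($\lambda$-SC/SC) for some $\lambda\ge0$, and $u$ is a saddle point, then
$$\Delta_P(z,u)\ge\tfrac\lambda2\|z-u\|^2.\tag{3}$$

**Log-concave distributions.** We use two standard facts.

**Fact 1** ([BL00]). *Let $p\propto e^{-V}$ on a convex body, where $V$ is $r^{-2}$-strongly convex. Then $\mathrm{Cov}(p)\preceq r^2I$, and $\log\mathbb E_pe^{\chi}\le\mathbb E_p\chi+r^2G^2/2$ for every $G$-Lipschitz function $\chi$.*

**Fact 2** ([LV07, Section 5]). *Let $X$ be a real log-concave random variable with standard deviation $\tau>0$. Then $\mathbb P(|X-\mathbb EX|>y\tau)\le e^{1-y}$, and the density of $X$ is at most $1/\tau$. In particular, $\mathbb E|X|\ge\tau/4$.*

Fact 2 applies to every nonconstant affine function of a log-concave vector.

**Differential privacy [DMNS06].** An algorithm is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in\mathcal E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in\mathcal E)+\delta$ for every event $\mathcal E$ and all $S,S'$ that differ in one entry. We need a version of the moments accountant [ACG+16] whose batch size condition depends only logarithmically on $\epsilon$. Appendix A contains a proof.

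**Lemma 1.** *Consider $T$ adaptively chosen vector queries $h_t$, with $\|h_t(x)\|\le G$, on a dataset of size $m$. Answer each by its average over a fresh uniformly random subset of size $b<m$, plus $\mathcal N(0,\sigma^2I)$ noise. For a sufficiently large $C$, the answers are $(\epsilon,\delta)$-DP if*
$$\sigma\ge CG\max\Big\{\frac{\sqrt{T\log(1/\delta)}}{m\epsilon},\ \frac{\sqrt{\log(T/(\epsilon\delta))}}{b}\Big\}.$$

## 3 From Noisy Minibatches to a Strong Gap Guarantee via Paired Cuts

**Minibatch oracle.** Our solver sees the data only through the following oracle.

**Definition 1.** A call to a *$(b,\sigma)$-oracle for $P$* at $(z,y)$ draws a fresh batch $x_1,\dots,x_b$ and returns
$$\Big(\frac1b\sum_{i=1}^bg(z;x_i)+\zeta,\ \ \frac1b\sum_{i=1}^bg(y;x_i)+\zeta'\Big),$$
where $\zeta,\zeta'$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors. The batch is either i.i.d. from $P$, or a uniformly random subset of a fixed dataset with empirical distribution $P$. We write $\mathcal O_j(z,y)$ for the average of $j$ calls, and $\mathcal O_j(z)$ for the first component of $\mathcal O_j(z,z)$. The *noise level* is $N=\sqrt{L^2/b+d\sigma^2}$.

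Sampling without replacement does not increase the expectation of a convex function of the sum [Hoe63, GN10]. Moment bounds for i.i.d. batches therefore hold in both cases. Let $e$ be the *error* of one component of $\mathcal O_j$, that is, its deviation from $g_P$ at the query point. Conditionally on the past, $e$ is centered, and bounded differences and Gaussian concentration give
$$\mathbb E\|e\|^2\le\frac{N^2}j,\qquad\mathbb E\exp\Big(\frac{j\|e\|^2}{CN^2}\Big)\le2,\qquad\log\mathbb E\exp\langle h,e\rangle\le\frac{CN^2\|h\|^2}j\quad(h\in\mathbb R^d).\tag{4}$$

**The algorithm.** We maintain a log-concave density on $\mathcal Z$ for $T$ rounds. If a density has mean $\bar v$ and covariance $\Sigma$, we call $(z,H)$ *moment estimates* for it when
$$H\preceq\Sigma\preceq4H,\qquad\|z-\bar v\|_{H^{-1}}\le1/T.\tag{5}$$
The exact moments qualify. Given query points $z_t,y_t$, define
$$\psi_t^\mu(v;a,a')=(1-\mu)\langle a,v-z_t\rangle+\mu\langle a',v-y_t\rangle,\qquad\psi_t=\max_{\mu\in[1/4,\,3/4]}\psi_t^\mu.$$
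Let $A=2^{12}$, and let $\eta\in(0,1)$ be the absolute constant of Lemma 2 below.

> **Algorithm 1: Paired Cuts**
>
> **Input:** a domain $\mathcal Z$ of diameter at most $D$, a center $z_0\in\mathcal Z$, a radius $\rho\le D$, an integer $\Lambda$, and a $(b,\sigma)$-oracle.
>
> 1. Set $k=d\Lambda$, $\ r=\rho/\sqrt k$, $\ R=\lceil\Lambda D^2/\rho^2\rceil$, $\ T=8kR^2$, $\ s=ArN$, and $V_0(v)=\|v-z_0\|^2/(2r^2)$.
> 2. For $t=1,\dots,T$:
>    - Compute moment estimates $(z_t,H_t)$ for $p_{t-1}\propto e^{-V_{t-1}}$ on $\mathcal Z$. Write $|a|_t=\sqrt{a^\top H_ta}$. Initialize $\kappa_t=0$, $\ell_t=0$ and $y_t=z_t$.
>    - Declare the round *long* with probability $1/R$, and *short* otherwise. If the number of long rounds exceeds $2T/R$, halt and output $z_0$.
>    - In a short round, let $\hat a_t=\mathcal O_1(z_t)$. If $|\hat a_t|_t\le3s$, make a *single cut*:
>      $$\kappa_t=\frac\eta{Rs},\qquad a_t=\mathcal O_1(z_t),\qquad\ell_t(v)=\kappa_t\langle a_t,v-z_t\rangle.$$
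>    - In a long round, let $\hat a_t=\mathcal O_R(z_t)$. If $|\hat a_t|_t\ge s$, make a *paired cut*:
>      $$y_t=z_t-\frac{H_t\hat a_t}{16|\hat a_t|_t},\qquad\hat a'_t=\mathcal O_R(y_t),\qquad\kappa_t=\frac\eta{|\hat a_t|_t+|\hat a'_t-\hat a_t|_t},$$
>      $$(a_t,a'_t)=\mathcal O_R(z_t,y_t),\qquad\ell_t(v)=\kappa_t\psi_t(v;a_t,a'_t).$$
>    - Set $V_t=V_{t-1}+\ell_t$.
> 3. Choose $\mu_t\in[1/4,3/4]$ for the paired cuts so that $\min_{\mathcal Z}V^\mu\ge\min_{\mathcal Z}V_T-1$, where $V^\mu$ is $V_T$ with each $\psi_t$ replaced by $\psi_t^{\mu_t}$. Set $\mu_t=0$ in all other rounds.
> 4. Let $\Gamma=\sum_t\kappa_t$. Output $\bar z=\Gamma^{-1}\sum_t\kappa_t\big((1-\mu_t)z_t+\mu_ty_t\big)$, or $z_0$ if $\Gamma=0$.

The weights in step 3 exist by the minimax theorem, because $V^\mu(v)$ is convex in $v$ and affine in $\mu$. The algorithm makes at most $2T+3R\cdot2T/R=8T$ oracle calls, and hence at most $16Tb$ gradient evaluations. The probes $\hat a_t,\hat a'_t$ fix $\kappa_t$ and $y_t$ before $a_t,a'_t$ are drawn, so the errors in the cuts are conditionally centered.

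The remaining computation involves only the explicit functions $V_t$ and uses no gradients. Given a membership oracle and an inscribed ball for $\mathcal Z$, log-concave sampling [LV07] produces (5) with high probability in polynomial time, and step 3 is an explicit convex program. A sampling failure does not affect privacy, and a total failure probability $\gamma$ adds at most $2LB\gamma$ to the gap. We therefore assume that (5) always holds.

**Guarantees of paired cuts.** For a sufficiently large absolute constant $C_0$, we require
$$\sigma\ge L/b,\qquad\Lambda\ge C_0\log(Tb).\tag{6}$$
The constants $C,c$ in the analysis of Algorithm 1 do not depend on $C_0$.

**Theorem 1.** *Run Algorithm 1 with a $(b,\sigma)$-oracle for $P$, and assume (6).*

1. *If $\rho=D$, then $\mathbb E\,\widehat{\mathrm{Gap}}_P(\bar z)\le CDN/\sqrt T$.*
2. *Suppose $F_P$ is $\lambda$-SC/SC with saddle point $u$, and $N/\sqrt T\le c_1\lambda\rho$ for a sufficiently small absolute constant $c_1$. Then there is a random variable $Y\ge0$ with $\mathbb EY\le1$ such that, with probability at least $1-e^{-c\Lambda}$,*
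$$\|\bar z-u\|\le\tfrac14\|z_0-u\|+\rho Y\qquad\text{and}\qquad Y\le\sqrt\Lambda.$$

We outline the argument here and give the full proof in Appendix B. The potential is $\log W_t$, where $W_t=\int_{\mathcal Z}e^{-V_t}$. Single cuts are made when the operator is small in the local norm. They act like SGDA steps, and together they raise the potential by $O(k)$. Paired cuts are made when the operator is large, and each lowers the potential by a constant. If the two vectors in a pair are close, the cut at $y_t$ is deep. If they are far apart, $\psi_t$ has a sharp kink. The next lemma covers both cases.

**Lemma 2.** *There is an absolute constant $\eta\in(0,1)$ for which the following holds when $T\ge128$. In every paired cut, $y_t\in\mathcal Z$, $\ \|y_t-z_t\|\le r/16$, and*
$$\log\mathbb E_{v\sim p_{t-1}}\exp\big(-2\kappa_t\psi_t(v;\hat a_t,\hat a'_t)\big)\le-\eta/64.$$

The difficulty is that $\psi_t$ is nonlinear, so noise biases it. The bias at a comparator $u$ comes only from the *difference* of the two cuts. On a shared batch, that difference is a change in $\Delta(\cdot,u;x)$ plus a change in $\Phi(\cdot,u;x)$. The first change is small because $y_t$ is near $z_t$. By (2), the variance of the second is controlled by the mean slack, and the mean slack enters the analysis with a favorable sign. This leads to an inequality that holds for all comparators at once.

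Let $K_1$ and $K_2$ count the single and paired cuts. Put $e_t=a_t-g_P(z_t)$ in rounds with a cut, and $e_t=0$ otherwise. Define
$$\mathrm{Reg}(u)=\sum_t\kappa_t\big[(1-\mu_t)\Delta_P(z_t,u)+\mu_t\Delta_P(y_t,u)\big],\qquad\mathcal M(u)=\sum_t\kappa_t\langle e_t,u-z_t\rangle.$$

**Lemma 3.** *Assume (6). With probability at least $1-e^{-c\Lambda}$, Algorithm 1 does not halt early, $K_1/R+K_2\ge2kR$, and*
$$\mathrm{Reg}(u)+\frac\eta{512}K_2\le\frac{k\|u-z_0\|^2}{2\rho^2}+Ck+\mathcal M(u)\qquad\text{for all }u\in\mathcal Z.\tag{7}$$

The martingale $\mathcal M(u)$ does not involve the weights $\mu_t$, which are chosen in hindsight. At a saddle point we have $\mathrm{Reg}(u)\ge0$, so (7) forces $K_2$ to be small. There must then be many single cuts, which makes $\Gamma$ large. Convexity gives $\mathrm{Reg}(u)\ge\Gamma\Delta_P(\bar z,u)$, and dividing (7) by $\Gamma$ yields Theorem 1.

## 4 Gradient Complexity of DP-SSP at the Optimal Rate

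We now implement the oracle privately in two ways.

### 4.1 One-pass algorithm for low dimension

**Theorem 2.** *Let $\Lambda=\lceil C_0\log n\rceil$, and suppose $n\ge2$ and $n\ge128d\Lambda^3$. There is a one-pass $(\epsilon,\delta)$-DP algorithm $\mathcal A$ that makes at most $n$ gradient evaluations and satisfies*
$$\mathrm{Gap}(\mathcal A)=O\Big(\frac{BL}{\sqrt n}+\frac{BL\,d\log^{3/2}n\,\sqrt{\log(1/\delta)}}{n\epsilon}\Big).$$

*Proof.* Run Algorithm 1 with $\rho=D=B$, so that $T=8d\Lambda^3$. Set
$$b=\Big\lfloor\frac n{16T}\Big\rfloor,\qquad\sigma=\frac{4L\sqrt{\log(2/\delta)}}{b\epsilon},$$
and give each oracle call the next $b$ unused samples.

*Privacy guarantee.* Each call has sensitivity at most $2\sqrt2L/b$, so it is an $(\epsilon,\delta)$-DP Gaussian mechanism. The batches are disjoint, and parallel composition applies.

*Utility guarantee.* We have $n/32\le Tb\le n/16$, so (6) holds. Theorem 1 with $P=\mathcal D$ bounds the gap by
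$$CB\Big(\frac L{\sqrt{Tb}}+\frac{\sigma\sqrt d}{\sqrt T}\Big)\le CBL\Big(\frac1{\sqrt n}+\frac{\sqrt{dT\log(1/\delta)}}{n\epsilon}\Big).$$

*Gradient complexity.* The count is at most $16Tb\le n$. ∎

For $d\le\epsilon\sqrt n/(\log^{3/2}n\,\sqrt{\log(1/\delta)})$, the gap is $O(BL/\sqrt n)$. An algorithm that makes $Q$ evaluations sees at most $Q$ samples, so its worst-case error is $\Omega(BL/\sqrt{\min\{Q,n\}})$ even for non-private minimization [NY83]. In this range, the accuracy and the gradient complexity are thus both optimal up to constants.

### 4.2 Multi-pass algorithm for general dimension

For larger $d$ we reuse samples, and we use recursive regularization to pass from empirical to population guarantees. Let $m=\lfloor n/\lceil\log_2n\rceil\rfloor$. For a sufficiently large absolute constant $C_1$, put
$$\alpha_*=\frac1{\sqrt m}+\frac{C_1\sqrt{d\log(1/\delta)}}{m\epsilon}.$$

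> **Algorithm 2: Recursive Regularization with Paired Cuts**
>
> **Input:** a dataset $S$, a target $\alpha\in[\alpha_*,1/2]$, and parameters $\Lambda,b,\sigma$.
>
> 1. Set $J=\lceil\log_2(1/\alpha)\rceil$. Take disjoint blocks $S_1,\dots,S_J$ of size $m$ from $S$. Pick any $\bar z_0\in\mathcal Z$ and set $o_1=\bar z_0$.
> 2. For $j=1,\dots,J$:
>    - Set $\rho_j=B/2^{j-1}$ and $\lambda_j=\alpha L/\rho_j$, and define
>      $$f_j(z;x)=f(z;x)+\tfrac{\lambda_j}2\|z_w-o_{j,w}\|^2-\tfrac{\lambda_j}2\|z_\theta-o_{j,\theta}\|^2.$$
>    - Let $\mathcal Z_j$ be the set of points of $\mathcal Z$ whose $w$ and $\theta$ parts are each within $10\sqrt\Lambda\rho_j$ of those of $\bar z_{j-1}$.
>    - Obtain $\bar z_j$ by running Algorithm 1 for $f_j$ on $\mathcal Z_j$, with center $\bar z_{j-1}$, radius $\rho_j$ and $D=30\sqrt\Lambda\rho_j$. The oracle draws random subsets of $S_j$.
>    - Set $o_{j+1}=(o_j+\bar z_j)/2$.
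> 3. Output $\bar z_J$.

**Theorem 3.** *For every $\alpha\in[\alpha_*,1/2]$, there are parameters for which Algorithm 2 is $(\epsilon,\delta)$-DP, has strong gap $O(BL\alpha\log(1/\alpha))$, and makes at most*
$$O\Big(\frac{\log(1/\alpha)}{\alpha^2}+\frac d\alpha\log^{7/2}n\,\sqrt{\log(n/\delta)}+d\log^6n\Big)$$
*gradient evaluations.*

The proof is in Appendix C. Taking the smallest admissible target gives our main result.

**Corollary 1.** *There is an $(\epsilon,\delta)$-DP algorithm for nonsmooth SSPs that satisfies (1) and makes*
$$O(n)+\tilde O\big(\min\{d\sqrt n,\ n\epsilon\sqrt d\}\big)$$
*gradient evaluations. This is $\tilde O(n)$ whenever $d\le\max\{\sqrt n,\epsilon^{-2}\}$.*

*Proof.* If $\alpha_*>1/2$, any fixed point of $\mathcal Z$ satisfies (1). Otherwise, apply Theorem 3 with $\alpha=\alpha_*$. The gap is $O(BL\alpha_*\log n)$, which is (1). For the count, use $\alpha_*^{-2}\log(1/\alpha_*)\le m\log n\le n$ and $1/\alpha_*\le\min\{\sqrt n,\ n\epsilon/\sqrt d\}$. ∎

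## 5 On the Limitations of Earlier Approaches and of This One

The following comparison describes the available analyses and is not a lower bound. Take $B=L=1$ and ignore logarithms. A privatized batch of size $b$ carries noise of about $1/b$ per coordinate. Averaging $T$ such batches to accuracy $\alpha$ then costs $Tb\approx\sqrt{dT}/\alpha$ gradients.

Nonsmooth SGDA has $T\approx\alpha^{-2}$, which gives $\sqrt d/\alpha^2$. Earlier noisy cutting plane methods have $T\approx d$. However, they also need the sampling error of every cut to be at most $\alpha$ in the direction of the solution, which in general takes $b\approx\alpha^{-2}$ and gives $d/\alpha^2$. Paired cuts keep $T\approx d$ and let the sampling error average out across rounds, for a total of $\alpha^{-2}+d/\alpha$.

Three limitations remain. First, we gain nothing over SGDA when $d\ge\alpha^{-2}$, so for constant $\epsilon$ the best bound at $d\approx n$ is still $\tilde O(n^{3/2})$. Second, we do not prove that the term $d/\alpha$ is necessary. Third, the improvement concerns gradient evaluations. The arithmetic cost of log-concave sampling is polynomial, but much larger than that of an SGDA step.

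## References

- [ACG+16] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS 2016.
- [AFKT21] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML 2021.
- [AZ18] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS 2018.
- [Ber73] D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. JOTA, 1973.
- [BFTT19] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS 2019.
- [BG21] D. Boob, C. Guzmán. Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems. arXiv:2104.02988.
- [BGM23] R. Bassily, C. Guzmán, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT 2023.
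- [BGM24] R. Bassily, C. Guzmán, M. Menart. Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry. arXiv:2411.05198.
- [BL00] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.
- [BV04] D. Bertsimas, S. Vempala. Solving convex programs by random walks. JACM, 2004.
- [CJJ+23] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS 2023.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [GN10] D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
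- [HEK18] D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. COLT 2018.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- [JNG+19] C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736.
- [KLL21] J. Kulkarni, Y. T. Lee, D. Liu. Private non-smooth ERM and SCO in subquadratic steps. NeurIPS 2021.
- [Kor76] G. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody, 1976.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- [MN25] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
- [MOSZ25] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.
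- [NJLS09] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optimization, 2009.
- [NOR10] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research, 2010.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- [SZ23] A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. NeurIPS 2023.
- [YHL+22] Z. Yang, S. Hu, Y. Lei, K. Varshney, S. Lyu, Y. Ying. Differentially private SGDA for minimax problems. UAI 2022.
- [ZTOH22] L. Zhang, K. Thekumparampil, S. Oh, N. He. Bring your own algorithm for optimal differentially private stochastic minimax optimization. NeurIPS 2022.

## Appendix A. Proofs for the Preliminaries

*Proof of Lemma 1.* Let the two datasets differ in entry 1. Put $q=b/m$ and $\tau=2G/(b\sigma)\le1$. We generate each batch as follows: draw a uniform $b$-subset of $\{2,\dots,m\}$, mark a uniform element of it, and replace the marked element by 1 with probability $q$. It suffices to prove privacy when the subset and the mark are also released.

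Given these and the past, the answer has law $P=(1-q)P_0+qP_1$ on one dataset and $P'=(1-q)P_0+qP_2$ on the other. The $P_i$ are Gaussians with covariance $\sigma^2I$, and their means are within $\tau\sigma$ of each other. Let $Y_i=\log(dP_i/dP_0)$ and $Y=|Y_1|+|Y_2|$. Under each of the three Gaussians, $Y_i$ is Gaussian with variance at most $\tau^2$ and mean at most $\tau^2/2$ in absolute value. Hence, under both $P$ and $P'$,
$$\mathbb E\exp\big(Y^2/(C\tau^2)\big)\le2.\tag{8}$$

The privacy loss is $\mathcal L=\log(dP/dP')=\varphi(Y_1)-\varphi(Y_2)$, where $\varphi(y)=\log(1-q+qe^y)$. Since $0\le\varphi'\le3q$ on $[-1,1]$, we have $|\mathcal L|\le3qY$ on the event $\mathcal E=\{Y\le1\}$.

For $\omega\ge1$ and real $l$, Taylor's theorem gives
$$e^{\omega l}+\omega e^{-l}\le1+\omega+(\omega l)^2e^{\omega|l|}.$$
Also, $\mathbb E_P[e^{-\mathcal L}\mathbf 1_{\mathcal E}]=P'(\mathcal E)$. Therefore
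$$\mathbb E_P[e^{\omega\mathcal L}\mathbf 1_{\mathcal E}]\le1+\omega P'(\mathcal E^c)+\mathbb E_P\big[(3\omega qY)^2e^{3\omega qY}\big]\le\exp\big(\omega P'(\mathcal E^c)+C\omega^2q^2\tau^2\big),$$
where the last step uses (8) and Cauchy–Schwarz.

Take $\omega=4\log(1/\delta)/\epsilon$. By (8) and the second lower bound on $\sigma$, both $P(\mathcal E^c)$ and $P'(\mathcal E^c)$ are at most $\delta/(2T\omega)$. Since $q\tau=2G/(m\sigma)$, the first lower bound gives $CT\omega^2q^2\tau^2\le\log(1/\delta)$.

Multiply the conditional bounds over the $T$ queries and apply Markov's inequality. The probability that every event $\mathcal E$ holds and the total privacy loss exceeds $\epsilon$ is at most $\exp(-\omega\epsilon+1+\log(1/\delta))\le\delta/2$. Some event $\mathcal E$ fails with probability at most $\delta/2$. The total loss is thus at most $\epsilon$ with probability at least $1-\delta$, which implies $(\epsilon,\delta)$-DP. ∎

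## Appendix B. Proofs for Section 3

We analyze the version of Algorithm 1 that never halts early. The two versions agree whenever there are at most $2T/R$ long rounds. Within a round, we write $|\cdot|$ for $|\cdot|_t$, $\ \mathbb E_p$ for expectation over $v\sim p_{t-1}$, and $\bar v=\mathbb E_pv$. By Fact 1 and (5), every vector $h$ satisfies
$$|h|\le r\|h\|,\qquad|h|\le\mathrm{sd}_p\langle h,v\rangle\le2|h|,\qquad\big|\mathbb E_p\langle h,v-z_t\rangle\big|\le|h|/T.\tag{9}$$

### B.1 Proof of Lemma 2

We have $\|y_t-z_t\|_{H_t^{-1}}=1/16$ and $H_t\preceq r^2I$, so $\|y_t-z_t\|\le r/16$.

Next, $\mathcal Z$ contains every point $y$ with $\|y-\bar v\|_{H_t^{-1}}<1/8$, and in particular $z_t$ and $y_t$. Otherwise, some $h\ne0$ separates $y$ from $\mathcal Z$, and
$$X:=\langle h,v-\bar v\rangle\le\langle h,y-\bar v\rangle<|h|/8\qquad\text{for all }v\in\mathcal Z.$$
Since $X$ is centered, $\mathbb E_p|X|=2\,\mathbb E_pX_+<|h|/4$. This contradicts Fact 2 and (9).

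For the last claim, put
$$h=\hat a'_t-\hat a_t,\qquad\hat s=|\hat a_t|+|h|,\qquad X=\langle\hat a_t,v-z_t\rangle,\qquad X'=\langle\hat a'_t,v-y_t\rangle.$$
Then $\psi:=\psi_t(v;\hat a_t,\hat a'_t)=\frac12(X+X')+\frac14|X-X'|$. The definition of $y_t$ gives $\langle\hat a'_t,z_t-y_t\rangle\ge(|\hat a_t|-|h|)/16$, and Fact 2 gives $\mathbb E_p|X-X'|\ge|h|/4$. Using (9) and $T\ge128$,
$$\mathbb E_p\psi\ge-\frac{\hat s}{128}+\frac{|\hat a_t|-|h|}{32}+\frac{|h|}{16}\ge\frac{\hat s}{64}.$$

Moreover, $|\psi|\le|X|+|X'|$, and both $X$ and $X'$ have mean and standard deviation of size $O(\hat s)$. By Fact 2, $\mathbb E_p\exp(c|\psi|/\hat s)\le2$. A second order expansion now gives
$$\log\mathbb E_p\exp(-\tau\psi/\hat s)\le-\tau/64+C\tau^2\qquad(0\le\tau\le c/2).$$
Take $\tau=2\eta$ with $\eta$ small enough, and recall that $\kappa_t=\eta/\hat s$. ∎

### B.2 Proof of Lemma 3

Let $E_t$ be the sum of the norms of the errors of those vectors among $\hat a_t,\hat a'_t,a_t,a'_t$ that are requested in round $t$. We use three intermediate results.

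**Lemma 4.** *With probability at least $1-e^{-c\Lambda}$, all of the following hold:*

- *(a) there are at most $2T/R$ long rounds;*
- *(b) $E_t\le4N$ in every long round, and $\sum_tE_t^2\le CTN^2$;*
- *(c) $K_1/R+K_2\ge2kR$.*

*Proof.* Part (a) is a Chernoff bound, since the expected number of long rounds is $T/R=8kR$.

For (b), (4) shows that an error in a long round has norm above $N$ with probability at most $2e^{-R/C}$. There are at most $4T$ errors and $R\ge\Lambda$, so a union bound and (6) give the first claim. Iterating (4) over all errors gives $\mathbb E\exp(\sum\|e\|^2/(CN^2))\le2^{4T}$. Markov's inequality gives the second claim with failure probability $e^{-T}$.

For (c), condition on the past and on $(z_t,H_t)$. By (4), the error of $\hat a_t$ has norm at most $AN$ with probability at least $1-A^{-2}$, in either kind of round. In that case $|\hat a_t-g_P(z_t)|\le s$. If $|g_P(z_t)|\le2s$, a single cut therefore occurs with probability at least $1/2$. If $|g_P(z_t)|>2s$, a paired cut occurs with probability at least $1/(2R)$.

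The increments of $K_1/R+K_2$ thus lie in $[0,1]$ and have conditional mean at least $1/(2R)$. It follows that $\mathbb E\exp(-K_1/R-K_2)\le\exp(-(1-1/e)\,4kR)$. By Markov's inequality, (c) fails with probability at most $e^{-kR/2}$. ∎

Call this event $\mathcal G$. We have $\kappa_t\le1/(rN)$, $\ D^2/r^2\le T$ and $L/N\le\sqrt b$. On $\mathcal G$, part (b) and (6) therefore give
$$\frac{D^2}{r^2}+D\sum_t\kappa_t(2L+E_t)\le CT^{3/2}\sqrt b\le e^\Lambda.\tag{10}$$

**Lemma 5.** *On $\mathcal G$, we have $\min_{\mathcal Z}V_T\ge\frac\eta{256}K_2-Ck$.*

*Proof.* We bound each increment $\log(W_t/W_{t-1})=\log\mathbb E_pe^{-\ell_t}$.

*Single cuts.* Here $|\hat a_t|\le3s$ and $\|a_t-\hat a_t\|\le E_t$. By (9) and Cauchy–Schwarz,
$$\log\mathbb E_pe^{-\ell_t}\le\frac{\kappa_t(3s+rE_t)}T+\frac12\log\mathbb E_pe^{-2\kappa_t\langle\hat a_t,v-\bar v\rangle}+\frac12\log\mathbb E_pe^{-2\kappa_t\langle a_t-\hat a_t,v-\bar v\rangle}.$$
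The exponent in the second term is centered and has standard deviation at most $12/R$, so that term is at most $C/R^2$ by Fact 2. The third term is at most $(\kappa_trE_t)^2$ by Fact 1. Since $\kappa_ts\le1/R$ and $\kappa_tr\le1/(RN)$, the increment is at most $C(1+E_t^2/N^2)/R^2$. On $\mathcal G$, these increments sum to at most $CT/R^2=O(k)$.

*Paired cuts.* We have $\psi_t(v;a_t,a'_t)\ge\psi_t(v;\hat a_t,\hat a'_t)-\chi(v)$, where
$$\chi(v)=\big|\langle a_t-\hat a_t,v-z_t\rangle\big|+\big|\langle a'_t-\hat a'_t,v-y_t\rangle\big|.$$
The function $\chi$ is $E_t$-Lipschitz. By (9) and $\|y_t-z_t\|\le r/16$, it satisfies $\mathbb E_p\chi\le3rE_t$. On $\mathcal G$ we also have $\kappa_trE_t\le4\eta/A$. Cauchy–Schwarz, Lemma 2 and Fact 1 give
$$\log\mathbb E_pe^{-\ell_t}\le-\frac\eta{128}+3\kappa_trE_t+(\kappa_trE_t)^2\le-\frac\eta{128}+\frac{16\eta}A=-\frac\eta{256}.$$

*Comparing volumes.* Summing the increments gives $\log(W_T/W_0)\le Ck-\eta K_2/256$. By (10), $V_T$ is $(e^\Lambda/D)$-Lipschitz on $\mathcal Z$. For any $u\in\mathcal Z$, we thus have $V_T\le V_T(u)+1$ on the set $(1-e^{-\Lambda})u+e^{-\Lambda}\mathcal Z\subset\mathcal Z$. This set has volume $e^{-k}\mathrm{vol}(\mathcal Z)\ge e^{-k}W_0$. Hence $\log(W_T/W_0)\ge-k-1-V_T(u)$, and the claim follows. ∎

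For a paired cut, put $e'_t=a'_t-g_P(y_t)$ and define
$$\nu_t(u)=\langle e'_t,y_t-u\rangle-\langle e_t,z_t-u\rangle,\qquad Q_t(u)=\Phi_P(z_t,u)+\Phi_P(y_t,u).$$

**Lemma 6.** *Outside an event of probability at most $e^{-k}$, the following holds on $\mathcal G$ for all $u\in\mathcal Z$:*
$$\sum_{t\text{ paired}}\kappa_t\Big(|\nu_t(u)|-\frac14Q_t(u)\Big)\le\frac\eta{512}K_2+4k.$$

*Proof.* Fix $u$, and condition on everything that precedes the draw of $(a_t,a'_t)$. The two vectors share their batches. So $\nu_t(u)$ is the centered average, over $Rb$ samples, of
$$\phi(x)=\langle g(y_t;x),y_t-u\rangle-\langle g(z_t;x),z_t-u\rangle,$$
plus an independent centered Gaussian of variance at most $2\sigma^2D^2/R$. We have $|\phi|\le2LD$ and
$$\phi(x)=\big[\Delta(y_t,u;x)-\Delta(z_t,u;x)\big]+\big[\Phi(y_t,u;x)-\Phi(z_t,u;x)\big].$$
The first bracket is at most $Lr$ in absolute value. By (2), the square of the second is at most $3LD\,(\Phi(y_t,u;x)+\Phi(z_t,u;x))$. Hence
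$$\mathbb E_P\phi^2\le2L^2r^2+6LD\,Q_t(u).$$

Put $\omega=1/(rN)$. From $R\ge D^2/(dr^2)$, $\ N\ge\sigma\sqrt d$ and $\sigma\ge L/b$, we get
$$\frac{\omega\sigma D}{\sqrt R}\le1,\qquad\frac{\omega LD}{Rb}\le\frac1{\sqrt R}.$$
By (6), we may assume $R\ge576$. Recall that $\log\mathbb Ee^X\le\mathbb EX^2$ for centered $X$ with $|X|\le1$. Applying this to each sample gives
$$\log\mathbb Ee^{\pm\omega\nu_t(u)}\le\omega^2\Big(\frac{2L^2r^2+6LD\,Q_t(u)}{Rb}+\frac{\sigma^2D^2}R\Big)\le\frac2R+\frac{6\omega Q_t(u)}{\sqrt R}+1\le2+\frac{\omega Q_t(u)}4.$$
Thus $\mathbb E\exp\big(\omega(|\nu_t(u)|-Q_t(u)/4)\big)\le2e^2\le e^3$. The weight $\kappa_t$ is already determined, and $\kappa_t/\omega\le\eta/A$. By Jensen's inequality,
$$\mathbb E\exp\big(\kappa_t(|\nu_t(u)|-Q_t(u)/4)\big)\le e^{3\eta/A}\le e^{\eta/512}.$$
Iterating over rounds and applying Markov's inequality, the sum in the statement exceeds $\eta K_2/512+3k$ with probability at most $e^{-3k}$.

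Now take a union bound over a $De^{-\Lambda}$-net of $\mathcal Z$ with at most $(1+2e^\Lambda)^d\le e^{2k}$ points. As a function of $u$, the sum is Lipschitz with constant $\sum_t\kappa_t(E_t+3L/2)$. By (10), moving from a net point to an arbitrary $u$ adds at most 1. ∎

*Proof of Lemma 3.* Work on the events of Lemmas 4 and 6. By the definition of $\Phi$, a single cut satisfies
$$\langle a_t,z_t-u\rangle\ge\Delta_P(z_t,u)+\langle e_t,z_t-u\rangle.$$
In a paired cut, the errors contribute $\langle e_t,z_t-u\rangle+\mu_t\nu_t(u)$ to $-\psi_t^{\mu_t}(u;a_t,a'_t)$. Both $\mu_t$ and $1-\mu_t$ are at least $1/4$, so
$$-\psi_t^{\mu_t}(u;a_t,a'_t)\ge(1-\mu_t)\Delta_P(z_t,u)+\mu_t\Delta_P(y_t,u)+\langle e_t,z_t-u\rangle+\tfrac14Q_t(u)-|\nu_t(u)|.$$
Multiply by $\kappa_t$, sum over $t$, and apply Lemma 6. This gives
$$V_0(u)-V^\mu(u)\ge\mathrm{Reg}(u)-\mathcal M(u)-\frac\eta{512}K_2-4k.$$
Step 3 of the algorithm and Lemma 5 give $V^\mu(u)\ge\eta K_2/256-Ck$. Since $V_0(u)=k\|u-z_0\|^2/(2\rho^2)$, inequality (7) follows. The other claims are parts (a) and (c) of Lemma 4. ∎

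### B.3 Proof of Theorem 1

Put $\beta=N/(R\sqrt k)=N\sqrt{8/T}$. On the event of Lemma 3,
$$K_2\le kR\quad\Longrightarrow\quad K_1\ge kR^2\quad\Longrightarrow\quad\Gamma\ge\frac{\eta kR}s=\frac\eta A\cdot\frac k{\rho\beta}.\tag{11}$$

**Part 1.** Here $\rho=D$ and $R=\Lambda$. Define
$$\xi=\sum_t\kappa_t\big(e_t,\ \langle e_t,z_0-z_t\rangle/D\big)\in\mathbb R^{d+1}.$$
Then $\max_u\mathcal M(u)\le\sqrt2D\|\xi\|$.

Draw the short and long labels in advance, and condition on any outcome with at most $2T/R$ long rounds. The summands $\xi_t$ of $\xi$ are martingale differences. By (4), their conditional tails satisfy $\mathbb P(\|\xi_t\|\ge y)\le2\exp(-y^2/(2\sigma_t^2))$, with $\sigma_t=C/(Rr)$ in short rounds and $\sigma_t=C/(\sqrt R\,r)$ in long rounds. Therefore
$$\sum_t\sigma_t^2\le\frac{CT}{R^2r^2}\le\frac{Ck^2}{D^2}.$$
Orthogonality gives $\mathbb E\|\xi\|\le Ck/D$. For such martingales, [JNG+19, Corollary 7] states that $\|\xi\|^2\le C\log(2(d+1)/\gamma)\sum_t\sigma_t^2$ with probability at least $1-\gamma$. Taking $\gamma=e^{-\Lambda}$ gives $D\|\xi\|\le Ck\sqrt\Lambda$.

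Work on the intersection of this event with that of Lemma 3. Apply (7) at a saddle point, where $\mathrm{Reg}\ge0$ by (3). We obtain $K_2\le Ck\sqrt\Lambda\le kR$. Convexity, (7) and (11) now give
$$\widehat{\mathrm{Gap}}_P(\bar z)\le\frac{\max_u\mathrm{Reg}(u)}\Gamma\le CD\beta\Big(1+\frac{D\|\xi\|}k\Big).$$
This event contributes at most $CD\beta$ to the expected gap. By (6), its complement contributes at most $2LDe^{-c\Lambda}\le2LD/\sqrt{Tb}\le2D\beta$.

**Part 2.** Let $N_t^2=N^2$ in short rounds and $N_t^2=N^2/R$ in long rounds. In both cases, $\kappa_tN_t^2\le N/(Rr)=k\beta/\rho$. By (4),
$$\mathbb E\exp\Big(\frac{\mathcal M(u)}k-\frac C{k^2}\sum_t\kappa_t^2N_t^2\|z_t-u\|^2\Big)\le1.$$
Let $Y_0$ be the positive part of the exponent. Then $\mathbb P(Y_0>y)\le e^{-y}$, and
$$\mathcal M(u)\le kY_0+\frac{C\beta}\rho\sum_t\kappa_t\|z_t-u\|^2.$$
By (3) and $1-\mu_t\ge1/4$, we have $\mathrm{Reg}(u)\ge\frac\lambda8\sum_t\kappa_t\|z_t-u\|^2$. If $c_1$ is small enough, it follows that $\mathcal M(u)\le kY_0+\mathrm{Reg}(u)/2$. Substituting into (7),
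$$\frac12\mathrm{Reg}(u)+\frac\eta{512}K_2\le Ck\Big(\frac{\|z_0-u\|^2}{\rho^2}+1+Y_0\Big).$$

We have $\|z_0-u\|^2/\rho^2\le R/\Lambda$. So, for a small absolute constant $c'\le1$, the event $Y_0\le c'\Lambda$ implies $K_2\le kR$. This event has probability at least $1-e^{-c'\Lambda}$. On it, we combine (11) with $\mathrm{Reg}(u)\ge\Gamma\Delta_P(\bar z,u)\ge\Gamma\lambda\|\bar z-u\|^2/2$ to obtain
$$\|\bar z-u\|^2\le\frac{C\beta}{\lambda\rho}\big(\|z_0-u\|^2+\rho^2(1+Y_0)\big).$$
For small $c_1$, the leading factor is at most $1/16$. The claim follows with $Y=\frac14\sqrt{1+Y_0}$. ∎

## Appendix C. Proofs for Section 4

### C.1 Empirical and population saddle points

**Lemma 7.** *Suppose each $f(\cdot\,;x)$ is $L$-Lipschitz and $\lambda$-SC/SC. Let $u$ and $\hat u$ be the saddle points of $F_{\mathcal D}$ and $F_S$, where $S\sim\mathcal D^m$. Then $\mathbb E\exp\big(m\lambda^2\|\hat u-u\|^2/(CL^2)\big)\le2$.*

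*Proof.* Extend $f(\cdot,u_\theta;x)$ and $-f(u_w,\cdot\,;x)$ to $L$-Lipschitz convex functions on the whole space. For such functions, the subdifferential of the expectation is the expectation of the subdifferentials [Ber73]. The optimality conditions at $u$ therefore provide a measurable selection $g^*(x)$ of the saddle operator at $u$ with $\|g^*\|\le\sqrt2L$ and $\langle g^*_{\mathcal D},v-u\rangle\ge0$ for all $v\in\mathcal Z$. By (3) and convexity-concavity,
$$\tfrac\lambda2\|u-\hat u\|^2\le\Delta_S(u,\hat u)\le\langle g^*_S,u-\hat u\rangle\le\|g^*_S-g^*_{\mathcal D}\|\,\|u-\hat u\|.$$
The norm $\|g^*_S-g^*_{\mathcal D}\|$ has mean at most $L\sqrt{2/m}$, and the bounded differences inequality completes the proof. ∎

### C.2 Proof of Theorem 3

*Parameters.* The assumption $\alpha_*\le1/2$ implies $m\ge4$, $\ d\le n^2$ and $1/\epsilon\le n$. The blocks exist because $J\le\lceil\log_2n\rceil$. The choice of $J$ gives $\lambda_jB\le L$ and $\rho_J\le2\alpha B$. Hence $2L$ bounds both the Lipschitz constant and the saddle operator of each $f_j$. The set $\mathcal Z_j$ is a product of convex sets, has nonempty interior, and has diameter at most $30\sqrt\Lambda\rho_j$.

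Let $\Lambda=\lceil C\log n\rceil$ with $C$ sufficiently large. Every phase then has $R=900\Lambda^2$ and $T=\Theta(d\Lambda^5)$. For a small constant $c_2$ and a large constant $C_2$, both fixed before $C_1$ and $\Lambda$, set
$$\sigma=c_2\alpha L\sqrt{T/d},\qquad b=\Big\lceil\frac1{c_2^2\alpha^2T}+\frac{C_2L\sqrt{\log(T/(\epsilon\delta))}}\sigma\Big\rceil.$$
Since $\alpha\ge\alpha_*$,
$$\sigma\ge\frac{c_2C_1L\sqrt{T\log(1/\delta)}}{m\epsilon}.\tag{12}$$

The first term in $b$ is at most $m/(c_2^2T)\le m/4$. By (12) and $\epsilon^2\log(T/(\epsilon\delta))\le3T\log(1/\delta)$, the second is also at most $m/4$ when $C_1$ is large. Thus $b<m$, and (6) holds with $2L$ in place of $L$. Finally,
$$N^2=4L^2/b+d\sigma^2\le5c_2^2\alpha^2L^2T.$$
For small $c_2$ this gives $N/\sqrt T\le c_1\alpha L=c_1\lambda_j\rho_j$, so part 2 of Theorem 1 applies in every phase.

*Privacy guarantee.* Phase $j$ accesses $S_j$ through at most $8T$ queries of norm at most $2\sqrt2L$. By (12) and the choice of $b$, Lemma 1 shows that the phase is $(\epsilon,\delta)$-DP. The blocks are disjoint, and each phase sees earlier blocks only through private outputs. The whole algorithm is therefore $(\epsilon,\delta)$-DP.

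*Utility guarantee.* Let $u_j$ and $\hat u_j$ be the saddle points of $f_j$ on $\mathcal Z$ for $\mathcal D$ and for $S_j$, respectively. Put $q_j=\lambda_j(o_j-u_j)$. The optimality conditions for $u_j$, written in terms of the unregularized loss, give
$$\Delta_{\mathcal D}(u_j,v)\le\langle q_j,u_j-v\rangle\qquad\text{for all }v\in\mathcal Z.\tag{13}$$

We first compare consecutive phases. Write $h=\bar z_j-u_j$ and $h'=u_{j+1}-u_j$. The updates of $o_j$ and $\lambda_j$ give $q_{j+1}-q_j=\lambda_j(h-2h')$. Add (13) for phase $j$ at $v=u_{j+1}$ to (13) for phase $j+1$ at $v=u_j$. Since $\Delta_{\mathcal D}$ is antisymmetric, we get $\langle h-2h',h'\rangle\ge0$. Expanding squares then shows that $\|h-2h'\|\le\|h\|$ and $\|h-h'\|\le\|h\|$. That is,
$$\|q_{j+1}-q_j\|\le\lambda_j\|\bar z_j-u_j\|,\qquad\|\bar z_j-u_{j+1}\|\le\|\bar z_j-u_j\|.\tag{14}$$

Next we bound the normalized errors. Let $X_j=\|\bar z_j-u_j\|/\rho_j$, with $X_0=1/2$, and let $U_j=\|\hat u_j-u_j\|/\rho_j$. By (14) for $j\ge2$, and by $\rho_1=B$ for $j=1$,
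$$\|\bar z_{j-1}-\hat u_j\|\le\rho_j(2X_{j-1}+U_j).\tag{15}$$
The block $S_j$ is independent of $f_j$, and $\lambda_j\rho_j=\alpha L\ge L/\sqrt m$. Lemma 7 therefore gives $\mathbb E\exp(U_j^2/C)\le2$.

Apply part 2 of Theorem 1 to phase $j$, conditionally on $S_j$ and the earlier phases, and let $Y_j$ be the resulting variable. Let $\mathcal H$ be the event that, in every phase, the conclusion of that theorem holds and $U_j\le\sqrt\Lambda$. Then $\mathbb P(\mathcal H^c)\le3Je^{-c\Lambda}\le1/n$.

We claim that on $\mathcal H$, for every $j\ge1$,
$$X_j\le\tfrac12X_{j-1}+\tfrac54U_j+Y_j\le\tfrac92\sqrt\Lambda.\tag{16}$$
Assume inductively that $X_{j-1}\le\frac92\sqrt\Lambda$. Then (15) gives $\|\bar z_{j-1}-\hat u_j\|\le10\sqrt\Lambda\rho_j$. So $\hat u_j$ lies in $\mathcal Z_j$ and is also the empirical saddle point there. Theorem 1 and (15) give
$$\|\bar z_j-\hat u_j\|/\rho_j\le\tfrac14(2X_{j-1}+U_j)+Y_j.$$
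Adding $U_j$ proves (16).

Taking expectations in the first inequality of (16) gives $\mathbb E[X_j\mathbf 1_{\mathcal H}]\le C$ for all $j$. Now use (13), (14), the bound $\|q_1\|\le\alpha L$, and the Lipschitz property of the gap function:
$$\widehat{\mathrm{Gap}}_{\mathcal D}(\bar z_J)\le B\|q_J\|+2L\rho_JX_J\le BL\alpha\Big(1+\sum_{j=1}^{J-1}X_j+4X_J\Big).$$
The expected gap is therefore at most $CBL\alpha J+2BL/n=O(BL\alpha\log(1/\alpha))$.

*Gradient complexity.* The number of evaluations is at most
$$16JTb=O\Big(J\Big(T+\frac1{\alpha^2}+\frac{\sqrt{dT\log(T/(\epsilon\delta))}}\alpha\Big)\Big).$$
Substituting $T=O(d\log^5n)$, $\ J=O(\log(1/\alpha))=O(\log n)$ and $\log(T/(\epsilon\delta))=O(\log(n/\delta))$ gives the stated bound. ∎
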